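# When Does the Approximating Bayesian Network Exist? Approximate d-Separation and Collider Height

Claude

*Autonomous unpublished manuscript*

## Abstract

The Monte-Carlo algorithm of Xia (2012) for generalized weighted model counting needs a Bayesian network that matches the normalized weights within a constant factor at every valuation. We ask when such a network exists. A necessary condition is that every conditional independence of its graph holds within a constant factor. We determine how far this condition is from being sufficient, for strictly positive distributions on binary variables and graphs of bounded in-degree.

The answer is governed by a graph parameter $h$, which we call the *collider height*. If the in-degree is at most $d$ and the independences hold within a factor $c$, then some network on the same graph is accurate within a factor $c^{2^{O(d)}(h+1)}$, whatever the number of variables. On every such graph the exponent must be at least $h/(36d)$, and for $d\ge2$ and $h\ge1$ its worst-case value is $2^{\Theta(d)}h$. For polytrees, adding edges removes the dependence on $h$. For some graphs of in-degree two, even arbitrary models of polynomial size cannot guarantee a polynomial factor.

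## Introduction

A combinatorial prediction market assigns a price to each of exponentially many outcomes, and the price of a security is a sum of these prices. Xia (2012) formalized such sums as *generalized weighted model counting (GWMC)* and gave an importance sampling algorithm for securities in disjunctive normal form (DNF). The algorithm is efficient when it is given a tractable Bayesian network $\pi^*$ that is within a constant factor of the price distribution $\pi$ at every outcome. Xia suggests that an expert might supply $\pi^*$.

What an expert typically knows, however, is qualitative: once certain events are settled, certain others have little bearing on each other. Exact statements of this kind are enough, since a distribution that satisfies all d-separation statements of a directed acyclic graph (DAG) is a Bayesian network on that graph (Lauritzen et al. 1990). Suppose instead that each statement holds only within a factor $c$. Must a good $\pi^*$ exist?

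On $n$ variables the chain rule gives a factor $c^n$, which is useless for importance sampling. We show that for positive distributions on binary variables, and for bounded in-degree, $n$ should be replaced by the *collider height* $h$ of the graph. In a polytree, $h$ is the largest number of vertices with two or more parents on one directed path.

- **The exponent on every graph (Theorem 1).** For in-degree at most $d$, the best exponent of $c$ lies between $h/(36d)$ and $2^{O(d)}(h+1)$. For fixed $c>1$ and $d$, a constant factor is guaranteed exactly when $h=O(1)$, and a polynomial factor exactly when $h=O(\log n)$.
- **The dependence on the in-degree (Theorem 2).** For $d\ge2$ and $h\ge1$, the exponent can be $\Omega(2^dh/d^4)$.
- **Changing the graph (Theorem 3).** If the moral graph has bounded treewidth, a tractable network with extra edges achieves a constant factor. In general no change of graph helps, even at in-degree two.

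**Related Work.** The closest result is the theorem of Kalton and Roberts (1983) that a nearly additive set function is uniformly close to an additive one. After taking logarithms, it is the edgeless case of Theorem 1, and we use it as a black box. Its constants and algorithmic aspects are studied by Chierichetti et al. (2015) and Feige, Feldman, and Talgam-Cohen (2017).

Approximate independence in graphical models is usually measured by mutual information. Kenig (2023) bounds the error of a d-separation statement by the sum of the errors of the $n$ statements that define the network. Kato and Brandão (2019) show that approximate quantum Markov chains are close to Gibbs states, with an error bound that grows with the length of the chain. These are average-case guarantees, whereas Xia's hypothesis is pointwise.

Our upper bound also uses Möbius inversion as in Grimmett's (1973) proof of the Hammersley–Clifford theorem. Proposition 1 uses the near-additivity of entropy, as in Ribe (1979).

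**Comments on Significance and Limitations.** Collider height plays no role in the exact factorization theorem, yet it decides whether that theorem is robust. In particular, it separates the polytrees, on which Xia's guarantee is stated, into stable and unstable ones.

Our results concern existence. Even without edges, polynomially many weight queries do not suffice to find a constant-factor $\pi^*$ (Chierichetti et al. 2015). We have not optimized constants. Positivity holds in markets run by the logarithmic market scoring rule on the full cube, and Proposition 1 shows that it cannot be dropped.

## Preliminaries

### Bayesian Networks

Let $D$ be a DAG on a set $V$ of $n$ binary variables. We write $\mathrm{pa}(v)$ for the parents of $v$ and call $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ its *family*. We write $u\preceq v$ if there is a directed path, possibly of length zero, from $u$ to $v$. A *network on $D$* is a distribution $\prod_v p_v(x_v\mid x_{\mathrm{pa}(v)})$.

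A set $U$ is *ancestral* if it contains the parents of its members. Its *moral graph* $M(U)$ joins two vertices of $U$ if they are adjacent in $D$ or have a common child in $U$. For disjoint $A,B,S$, the set $S$ *d-separates* $A$ from $B$ if and only if it separates them in $M(U)$, where $U$ is the smallest ancestral set containing $A\cup B\cup S$ (Lauritzen et al. 1990). The marginal of $\pi$ on $U$ is denoted by $\pi_U$.

### Generalized Weighted Model Counting

Given a formula and a polynomial-time weight function $w$, GWMC asks for the total weight of the satisfying valuations. Let $\pi_w$ be the distribution proportional to $w$. A distribution $\pi^*$ is a *$C$-approximation* to $\pi$ if $\pi(x)/C\le\pi^*(x)\le C\pi(x)$ for all $x$.

Given a $C$-approximation to $\pi_w$ and an oracle for its marginals, Xia's algorithm achieves relative error $\epsilon$ on a $k$-term DNF, with probability $3/4$, from $4C^4k^4/\epsilon^2$ samples.

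### Nearly Additive Set Functions

**Fact (Kalton and Roberts 1983).** *Let $\varphi$ be a real function on the subsets of a finite set $I$, with $|\varphi(J\cup J')-\varphi(J)-\varphi(J')|\le\delta$ for all disjoint $J,J'$. Then there is $a\in\mathbb R^I$ with $|\varphi(J)-\sum_{v\in J}a_v|\le45\delta$ for all $J$.*

## Approximate d-Separation

**Definition 1** *A distribution $\pi$ is* $c$-Markov *for $D$ if, whenever $S$ d-separates $A$ from $B$,*
$$\pi(a,b,s)\,\pi(a',b',s)\le c\,\pi(a,b',s)\,\pi(a',b,s)\tag{1}$$
*for all values $a,a'$ of $A$, $b,b'$ of $B$, and $s$ of $S$. The* exponent $\kappa(D)$ *is the infimum of those $\kappa\ge0$ such that, for all $c>1$, every positive $c$-Markov distribution has a $c^\kappa$-approximation that is a network on $D$.*

Summing (1) shows that, once $S$ is settled, learning $B$ changes the price of any security on $A$ by at most a factor $c$. If a network on $D$ is a $C$-approximation to $\pi$, then $\pi$ is $C^4$-Markov, so the condition is necessary.

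**Definition 2** *A* married pair *consists of two nonadjacent vertices of $D$ with a common child. Married pairs $e_1,\dots,e_j$ form a* chain *if, for each $i<j$, some common child $v$ of $e_i$ and some $z\in e_{i+1}$ satisfy $v\preceq z$. The* collider height $h(D)$ *is the largest length of a chain, or $0$ if there is no married pair.*

**Example 1** *A tree directed away from its root has $h=0$. A two-layer network of causes and effects has $h\le1$. A complete binary tree directed toward its root has $h=\Theta(\log n)$. A directed path in which each vertex after the first has an additional private parent is a polytree with $h=(n-1)/2$.*

**Example 2** *The conditional probabilities of $\pi$ itself do not give a good network. Take independent variables that equal $1$ with probability $1/n^2$, double the weight of every nonzero valuation, and normalize. The result has a $2$-approximation without edges. Yet the product of its marginals overestimates the all-ones valuation by a factor $\Omega(2^n)$.*

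We identify a valuation with its set of true variables when convenient. For an ancestral set $U$ and a real function $f$ on its valuations, the *defect* of $f$ is
$$\max\,|f(X)-f(X\triangle A)-f(X\triangle B)+f(X\triangle A\triangle B)|,$$
taken over all $X\subseteq U$ and all disjoint $A,B\subseteq U$ with no edge of $M(U)$ between them. The defect is subadditive. It vanishes for a function of the variables of one clique, and it is at most $2\lambda$ for a function with values in an interval of length $\lambda$.

**Lemma 1** *A positive $\pi$ is $c$-Markov if and only if $\ln\pi_U$ has defect at most $\ln c$ for every ancestral $U$.*

**Proof of Lemma 1:** The defect condition is (1) for the partitions $(A,B,S)$ of $U$ with no moral edge between $A$ and $B$, and these are d-separations. Conversely, any d-separation extends to such a partition of its smallest ancestral set, by assigning the components of $M(U)-S$ to the two sides. Summing (1) over both copies of the added variables gives (1) for the original triple. □

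## The Approximation Theorem

Throughout, $d\ge1$ and $K_d=2^{11d+19}$.

**Theorem 1** *Every DAG $D$ of in-degree at most $d$ satisfies*
$$\frac{h(D)}{36d}\le\kappa(D)\le K_d\,(h(D)+1).$$

For the upper bound we cut $D$ into $h+1$ layers and approximate each layer with an error independent of its size. For the lower bound we violate one independence at each pair of a chain, in such a way that no d-separation statement sees two violations.

### Approximating One Layer

Disjoint sets $(Z,L)$ form a *layer* if $Z$ and $U=Z\cup L$ are ancestral, and any two nonadjacent parents of a vertex of $L$ both lie in $Z$. It follows that every edge of $M(U)$ with an endpoint in $L$ is an edge of $D$. A *local sum* is a function $\sum_{v\in L}g_v(x_{\mathrm{fa}(v)})$.

Fix a layer and a function $f$ on the valuations of $U$ with defect at most $\delta$.

**Lemma 2** *Let $I\subseteq L$ contain no edge, and let $R\subseteq U\setminus I$ contain no child of a vertex of $I$. Then $X\mapsto f(X\cap(R\cup I))-f(X\cap R)$ is uniformly within $2^{d+8}\delta$ of a local sum.*

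**Proof of Lemma 2:** For each $Y\subseteq R$, the Kalton–Roberts theorem gives $a(Y)\in\mathbb R^I$ with
$$\Big|f(Y\cup J)-f(Y)-\sum_{v\in J}a_v(Y)\Big|\le45\delta\quad\text{for all }J\subseteq I.$$
For $Y,Y'\subseteq R$, let $I(Y,Y')$ consist of the vertices of $I$ with no parent in $Y\triangle Y'$. No moral edge joins this set to $Y\triangle Y'$. Hence $|\sum_{v\in J}(a_v(Y)-a_v(Y'))|\le91\delta$ for all $J\subseteq I(Y,Y')$. Separating positive and negative terms gives
$$\sum_{v\in I(Y,Y')}|a_v(Y)-a_v(Y')|\le182\delta.$$

Let $Y'$ be a uniformly random subset of $R$, and put $g_v(Y)=E[a_v(Y')\mid v\in I(Y,Y')]$. This depends only on $Y\cap\mathrm{pa}(v)$. The conditioning event has probability at least $2^{-d}$, so
$$\sum_{v\in I}|a_v(Y)-g_v(Y)|\le2^d\,E\sum_{v\in I(Y,Y')}|a_v(Y)-a_v(Y')|\le182\cdot2^d\delta.$$
The local sum $\sum_{v\in X\cap I}g_v(X\cap R)$ therefore has error at most $(45+182\cdot2^d)\delta$. □

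A layer may contain long directed paths, so Lemma 2 does not apply to it directly. The next lemma reduces it to a bounded number of pieces to which Lemma 2 does apply.

Color $L$ properly with $d+1$ colors, greedily in topological order. The parents in $L$ of a vertex are pairwise adjacent, so *each vertex has at most one parent of each color*.

Let $V_1,\dots,V_r$ be some of the color classes. A *box* is a tuple $(P_1,\dots,P_r)$ with $P_i\subseteq V_i$. A *split* replaces a box by two boxes by partitioning one coordinate. A box is *broken* if some two coordinates have no edge between them. It has a *sink* $b$ if no vertex of $P_b$ has a child in another coordinate.

**Lemma 3** *The box $(V_1,\dots,V_r)$ can be split into at most $162^r$ boxes, each of which is broken or has a sink.*

**Proof of Lemma 3:** In a given box, write $i\Rightarrow j$ if all edges between $P_i$ and $P_j$ point to $P_j$. This relation survives further splits.

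The graph on $V_i\cup V_j$ is a forest directed away from its roots. Split both $P_i$ and $P_j$ by depth modulo $3$ in this forest. In each of the nine resulting boxes, $i\Rightarrow j$ or $j\Rightarrow i$. We call this *comparing* $i$ and $j$. After each comparison, we continue separately in each box.

Start with $b=1$. For $i=2,\dots,r$, compare $b$ with $i$, and replace $b$ by $i$ if $b\Rightarrow i$. Now every index has a $\Rightarrow$-path to $b$. Next compare $b$ with every other index. We have produced at most $81^r$ boxes. In each of them, either $b$ is a sink or there is a cycle $b_1\Rightarrow\cdots\Rightarrow b_p\Rightarrow b_1$ of $p\ge2$ distinct indices.

Consider the second case. From $v\in P_{b_s}$, step to its parent in $P_{b_{s-1}}$, with indices taken cyclically, and continue as long as possible. Each step is unique, and the walk ends because $D$ is acyclic. Let $\ell(v)$ count the visited vertices that lie in $P_{b_1}$, counting $v$ as visited. Edges from $P_{b_s}$ to $P_{b_{s+1}}$ preserve $\ell$ for $s<p$, while edges from $P_{b_p}$ to $P_{b_1}$ increase it by one.

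Split these $p$ coordinates by the parity of $\ell$. No choice of parities is consistent around the whole cycle, so all $2^p$ resulting boxes are broken. □

**Lemma 4** *Let $\mu$ be a positive distribution on $U$ such that $f=\ln\mu$ has defect at most $\delta$. There are conditional distributions $p_v$ such that $\prod_{v\in L}p_v(x_v\mid x_{\mathrm{pa}(v)})$ is within a factor $e^{K_d\delta}$ of $\mu(x_L\mid x_Z)$ for all $x$.*

**Proof of Lemma 4:** For $X\subseteq U$ and disjoint $P_1,\dots,P_r\subseteq L$, let
$$\Delta(P_1,\dots,P_r)=\sum_{T\subseteq\{1,\dots,r\}}(-1)^{r-|T|}f\Big(X\cap\Big(Z\cup\bigcup_{i\in T}P_i\Big)\Big).$$
By Möbius inversion, $f(X)-f(X\cap Z)$ is the sum of $\Delta$ over all nonempty collections of color classes. Apply Lemma 3 to each collection, where $r\le d+1$. There are three sources of error.

1. A broken box has $|\Delta|\le2^{r-2}\delta$, since its terms group into quadruples bounded by the defect. We discard it.
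2. Splitting a coordinate into $P'$ and $P''$ changes the total by
$$\Delta(P'\cup P'',\dots)-\Delta(P',\dots)-\Delta(P'',\dots)=\Delta(P',P'',\dots).$$
No edge joins $P'$ to $P''$, so this is at most $2^{r-1}\delta$ in absolute value.
3. In a box with sink $b$, pair each $T\not\ni b$ with $T\cup\{b\}$. Then $\Delta$ is a signed sum of $2^{r-1}$ functions as in Lemma 2, with $I=P_b$ and $R=Z\cup\bigcup_{i\in T}P_i$. It is thus within $2^{r-1}2^{d+8}\delta$ of a local sum.

The boxes do not depend on $X$, and there are fewer splits than boxes. Hence $f(X)-f(X\cap Z)$ is uniformly within
$$2^{d+1}\cdot162^{d+1}\cdot2^{2d+9}\delta\le K_d\delta/2$$
of a local sum $g$. Normalizing $e^g$ over $x_L$, for each $x_Z$, gives a conditional distribution within a factor $e^{K_d\delta}$ of $\mu(x_L\mid x_Z)$.

It remains to factor this distribution. Write $e^g=\prod_{v\in L}\psi_v(x_{\mathrm{fa}(v)})$. Take a topological order that lists $Z$ first, and process $L$ in reverse. At $v$, write $\psi_v=p_vN_v$, where $N_v=\sum_{x_v}\psi_v$.

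If $\mathrm{pa}(v)\subseteq Z$, then $N_v$ cancels in the normalization. Otherwise the last parent $u$ of $v$ lies in $L$ and is adjacent to all other parents of $v$. Then $\mathrm{pa}(v)\subseteq\mathrm{fa}(u)$, and we absorb $N_v$ into $\psi_u$. At the end, the normalized function is $\prod_{v\in L}p_v$. □

### Proof of Theorem 1

**Upper bound.** Let the *level* of $v$ be the largest $j$ for which some chain $e_1,\dots,e_j$ has a common child $v'$ of $e_j$ with $v'\preceq v$. If there is no such chain, the level is $0$. The set $U_j$ of vertices of level at most $j$ is ancestral, and $U_h=V$. Put $U_{-1}=\emptyset$ and $L_j=U_j\setminus U_{j-1}$.

Suppose that $v\in L_j$ has two nonadjacent parents, one of which has level $j$. Appending this pair to a chain of length $j$ gives $v$ level at least $j+1$, a contradiction. Thus $(U_{j-1},L_j)$ is a layer.

By Lemma 1, we may apply Lemma 4 to $\pi_{U_j}$ with $\delta=\ln c$. Since $\pi(x)=\prod_{j=0}^h\pi(x_{L_j}\mid x_{U_{j-1}})$, the product of the resulting approximations is a network on $D$ that is within a factor $c^{K_d(h+1)}$ of $\pi$.

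**Lower bound.** Take a chain $e_1,\dots,e_h$, with common children $v_i$ witnessing Definition 2. Write $e_i=\{u_i,z_i\}$ so that $z_i\not\preceq u_i$ and, for $i>1$, $v_{i-1}\preceq z_i$. This is possible because, if the first choice of $z_i$ is an ancestor of $u_i$, we can exchange the two names.

For $j<i$, both $u_j$ and $z_j$ are strict ancestors of $z_i$. List the ancestors of $u_1$, then the remaining ancestors of $z_1$, then those of $u_2$, and so on, counting each vertex as its own ancestor. This extends to a topological order in which $z_i$ comes after $u_1,z_1,\dots,z_{i-1},u_i$. In particular, the pairs $e_i$ form a forest.

Use values $\pm1$, fix $0<\theta\le1/d$, and let
$$\pi(x)\propto\exp\Big(\theta\sum_{i=1}^hx_{u_i}x_{z_i}\Big).$$

We first show that $\pi$ is $e^{4\theta}$-Markov. Let $U$ be ancestral, and let $i$ be the largest index with $z_i\in U$, or $0$ if there is none. Sum out $z_h,\dots,z_{i+1}$ in that order. Each then occurs in just one factor and contributes a constant. For $j<i$ we have $v_j\in U$, so $e_j$ is an edge of $M(U)$ and its term has defect zero. The term of $e_i$ sums to a constant if $u_i\notin U$, and otherwise has defect at most $4\theta$. Lemma 1 gives the claim.

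Now let a network $\pi^*$ on $D$ be a $C$-approximation to $\pi$. Given all earlier variables, the mean of $x_{z_i}$ is $x_{u_i}\tanh\theta$ under $\pi$, and it is a function of $x_{\mathrm{pa}(z_i)}$ under $\pi^*$. The chain rule for relative entropy and Pinsker's inequality give
$$\ln C\ge\mathrm{KL}(\pi\|\pi^*)\ge\frac{\tanh^2\theta}{2}\sum_{i=1}^hE_\pi\,\mathrm{Var}_\pi(x_{u_i}\mid x_{\mathrm{pa}(z_i)}).$$

The set $\mathrm{pa}(z_i)$ omits $u_i$ and meets at most $d$ branches of the forest at $u_i$. The branches are independent given $x_{u_i}$, and observations in one branch change the odds of $x_{u_i}$ by at most a factor $e^{2\theta}$. So each variance is at least $1-\tanh^2(d\theta)>0.41$. Also $\tanh^2\theta\ge0.58\,\theta^2$ for $\theta\le1$. Therefore
$$\ln C\ge h\theta^2/9.\tag{2}$$
Taking $\theta=1/d$ and $c=e^{4/d}$ yields $\kappa(D)\ge h/(36d)$. □

For any fixed $c>1$, we may take $\theta=\min\{1/d,(\ln c)/4\}$ in (2). This gives the following corollary.

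**Corollary 1** *Fix $c>1$ and a class of DAGs of bounded in-degree. Networks on the same graph approximate all positive $c$-Markov distributions within a constant factor if and only if $h=O(1)$ on the class. They do so within a factor polynomial in $n$ if and only if $h=O(\log n)$.*

## The Role of the In-Degree

**Theorem 2** *For all $d\ge2$ and $h\ge1$, some DAG $D$ of in-degree at most $d$ and collider height at most $h$ has $\kappa(D)=\Omega(2^dh/d^4)$.*

**Proof of Theorem 2:** We build a gadget of height one and then place copies of it in series. Variables take values $\pm1$.

*The gadget.* There are $N=4^d$ roots, indexed by $\mathbb F_2^{2d}$. Let $J$ be the set of linearly independent $d$-tuples of indices, so $|J|\ge N^d/2$. For each $j\in J$, add a child $y_j$ of those $d$ roots.

Let $\chi_\alpha(i)=(-1)^{\alpha\cdot i}$. For a valuation $x$ of the roots, let
$$H(x)=\Big\{\alpha:\frac1N\sum_ix_i\chi_\alpha(i)>\frac1d\Big\}.$$
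Parseval's identity gives $|H(x)|\le d^2$. Let $a_j(x)$ count the $\alpha\in H(x)$ for which $x$ agrees with $\chi_\alpha$ on the tuple $j$. Under $\pi$, the roots are uniform, and the children are conditionally independent with $\pi(y_j\mid x)\propto\exp(y_ja_j(x)/|J|)$.

*Its defect.* Suppose that $x$ and $x'$ agree on all tuples of $J'\subseteq J$. Only $\alpha\in H(x)\triangle H(x')$ contribute to $a_j(x)-a_j(x')$ for $j\in J'$. For such an $\alpha$, one of $x,x'$ agrees with $\chi_\alpha$ on at most $(1+1/d)N/2$ roots. Hence
$$\frac1{|J|}\sum_{j\in J'}|a_j(x)-a_j(x')|\le4d^2\Big(\frac{1+1/d}{2}\Big)^d\le\lambda:=11d^22^{-d}.$$
The function $\ln\pi(y_j\mid x)$ is $2$-Lipschitz in $a_j(x)/|J|$. So $\pi(y_{J'}\mid x)$ is within a factor $e^{2\lambda}$ of a function of the families of $J'$ alone, obtained by setting all other roots to $1$.

Let $U$ be ancestral, and let $A,B$ be disjoint with no edge of $M(U)$ between them. Divide the children in $U$ into two groups, whose families miss $A$ and $B$, respectively. Apply the last bound to each group and average over the roots outside $U$. This puts $\ln\pi_U$ within $4\lambda$ of a sum of two functions, one not involving $A$ and the other not involving $B$. Its defect is therefore at most $16\lambda$.

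*Its distance from networks.* Put $Q_\pi(x)=\ln\pi(x,\mathbf 1)-\ln\pi(x,-\mathbf 1)=2\sum_ja_j(x)/|J|$. The function $\beta(i)=(-1)^{i_1i_2+\cdots+i_{2d-1}i_{2d}}$ has all Fourier coefficients equal to $\pm2^{-d}$. Thus $Q_\pi(\chi_\alpha)=2$ and $Q_\pi(\beta\chi_\alpha)=0$ for all $\alpha$.

For uniform $\alpha$, both $\chi_\alpha$ and $\beta\chi_\alpha$ are uniform on each tuple of $J$. If $\pi^*$ is a network on the gadget, then $Q_{\pi^*}$ is a sum of functions of these tuples, so it has the same mean under the two tests. If $\pi^*$ is a $C$-approximation, then $|Q_\pi-Q_{\pi^*}|\le2\ln C$. Consequently $\ln C\ge1/2$.

*Copies in series.* Take $t=\max\{1,\lfloor h/(6d^2)\rfloor\}$ independent copies. After each copy except the last, give every pair of its vertices a new common child. Join these children by a balanced binary tree directed toward its root, and make that root a parent of all roots of the next copy. All new variables are uniform and independent of everything else. A directed path has at most $4d^2+5\le6d^2$ vertices per copy, so the height is at most $h$. (For $t=1$ it is one.)

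If an ancestral set meets a copy, then every earlier copy is a clique in its moral graph. Only the last copy it meets contributes to the defect, which thus remains at most $16\lambda$.

Apply the two tests to all copies simultaneously, with the new variables fixed. The new children add to $Q_{\pi^*}$ only functions of single roots. These have equal means under both tests, because $\beta(0)=1$ and all other roots are uniform. Hence $\ln C\ge t/2$, and $\kappa(D)\ge t/(32\lambda)=\Omega(2^dh/d^4)$. □

## Changing the Network

Xia's algorithm does not require $\pi^*$ to use the expert's graph. We now ask whether another graph can avoid the dependence on $h$.

**Theorem 3** *Let $c>1$.*

*(a) If $M(V)$ has treewidth at most $t$, where $t\ge1$, then every positive $c$-Markov distribution has a $c^{K_t}$-approximation that is a network whose moral graph has treewidth at most $t$.*

*(b) For $n=m^2$ with $m\ge2$, there is a DAG of in-degree two on $n$ vertices with the following property. Under any encoding of distributions by bit strings, there is a positive $c$-Markov distribution all of whose $C$-approximations with $C<c^{m/32}$ need $2^{\Omega(m)}$ bits.*

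**Proof of Theorem 3:** (a) Take a chordal supergraph of $M(V)$ with cliques of size at most $t+1$. Orient it, using a perfect elimination order, so that each parent set is a clique. The new DAG has in-degree at most $t$, its moral graph is the chordal graph, and $(\emptyset,V)$ is a layer. Adding edges does not increase the defect of $\ln\pi$, so Lemma 4 applies.

(b) Take core variables $x_1,\dots,x_m$, and give each pair a new common child. List these children by increasing larger index of the pair. Add a directed path whose $s$-th vertex has the $s$-th child as a parent. Make $x_1$ the parent of $x_2$. For $2\le i<m$, make the $\binom i2$-th path vertex the parent of $x_{i+1}$. This DAG has in-degree two and $m^2$ vertices.

Let $\lambda=(\ln c)/2$, and let $f$ be *any* function of the core that is $\lambda$-Lipschitz in Hamming distance. We claim that $\pi\propto e^f$ is $c$-Markov. An ancestral set $U$ meets the core in a prefix $x_1,\dots,x_i$, and $x_1,\dots,x_{i-1}$ form a clique of $M(U)$. Up to a constant,
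$$\ln\pi_U=\ln\pi(x_1,\dots,x_{i-1})+\ln\pi(x_i\mid x_1,\dots,x_{i-1}).$$
The first term has defect zero. The conditional odds of $x_i$ lie in $[e^{-\lambda},e^\lambda]$, so the second term ranges over an interval of length at most $\lambda$. Lemma 1 proves the claim.

Take a code $\mathcal C\subseteq\{0,1\}^m$ of size $2^{\Omega(m)}$ and minimum distance at least $m/4$ (Gilbert 1952), and fix $o\in\mathcal C$. For $o\in S\subseteq\mathcal C$, let $f_S(x)=-\lambda\,\mathrm{dist}(x,S)$ and $\pi_S\propto e^{f_S}$. For a codeword $x$, the ratio $\pi_S(x)/\pi_S(o)$ is $1$ if $x\in S$ and at most $c^{-m/8}$ otherwise.

If $C^4<c^{m/8}$, no distribution is a $C$-approximation to two different $\pi_S$. There are $2^{|\mathcal C|-1}$ sets $S$, so one of them requires at least $|\mathcal C|-1$ bits. □

**Remark:** The same graph also defeats small networks with polynomial-time weights. Let $m=r^2$, divide the core into $r$ blocks of size $r$, and let $f$ be $\lambda$ times the number of blocks of odd parity. The uniform distributions on "all blocks even" and "all blocks odd" agree on every $r-1$ variables, while the means of $f$ differ by $\lambda r$. So any network on $V$ of in-degree at most $r-2$ is off by a factor of at least $c^{r/4}$.

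The families of a polytree form a tree decomposition of its moral graph. Part (a) therefore applies to GWMC as follows.

**Corollary 2** *Fix $c$ and $d$. Suppose that $w$ takes positive rational values of polynomial bit length, and that $\pi_w$ is $c$-Markov for a polytree of in-degree at most $d$. Then there is a polynomial-size network, independent of the formula and of $\epsilon$, given which Xia's algorithm is a fully polynomial-time randomized approximation scheme for DNF formulas.*

Indeed, the entries of the network from Theorem 3(a) are at least $2^{-\mathrm{poly}(n)}$, so rounding them to polynomially many bits costs at most a factor two. Its marginals can be computed in polynomial time by the junction-tree algorithm (Lauritzen and Spiegelhalter 1988). By Corollary 1, the extra edges cannot in general be omitted.

## The Role of Positivity

The exact factorization theorem for Bayesian networks allows zero probabilities. The upper bound of Theorem 1 does not extend to them.

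**Proposition 1** *For every $q\ge2$, some DAG with in-degree at most one and $h=0$ has a $4$-Markov distribution with zeros for which no network on that DAG is a $C$-approximation with $C<\sqrt q$.*

**Proof of Proposition 1:** Take $q$ disjoint directed paths with $q-1$ vertices each. Require each path to read $0\cdots01\cdots1$, so that it encodes one of $q$ symbols. On this support let $\pi\propto e^f$, where $f$ is the entropy of the empirical distribution of the encoded symbols.

Here d-separation is ordinary separation. As in Lemma 1, it suffices to check (1) for partitions $(A,B,S)$ of $V$. Given a feasible value of $S$, the undetermined vertices of each path form an interval that lies wholly in $A$ or wholly in $B$. So the conditional support is a product set, and each symbol is determined by one side. The entropy of a mixture of two distributions exceeds the weighted mean of their entropies by a number in $[0,\ln2]$. This gives (1) with $c=4$.

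Under a network on this DAG the paths are independent, so $\ln\pi^*$ is a sum of functions of single symbols. Its mean is the same when all paths carry one random symbol as when they carry a random permutation of the symbols. The corresponding values of $f$ are $0$ and $\ln q$. Hence $C^2\ge q$. □

## Summary and Future Work

For positive distributions on binary variables and DAGs of bounded in-degree, collider height determines how well approximate independence can be turned into a Bayesian network. This identifies the graphs on which an expert's qualitative knowledge guarantees the approximation that GWMC requires.

Three questions remain open. The first is the correct base of the exponential in $d$. The second is whether the factor on forests stays polynomial in $n$ when zeros are allowed. The third is to characterize the graphs, between the two cases of Theorem 3, for which some other small network always suffices.
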